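# Distributed Stochastic Gradient Descent With Arbitrarily Scheduled Compression and Skips: An Online Algorithm and a Matching Zero-Respecting Lower Bound

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Phuong, Phong, and Fukushima proposed a distributed stochastic gradient method whose workers and server compress their messages and may skip them. They stated an $O(1/\sqrt T)$ rate under bounded gradients. This paper determines how the attainable error depends on the skips themselves. The objective is smooth and nonconvex, and all workers sample unbiased, bounded-variance gradients of it. The compression rates, skips, and computation pauses may vary arbitrarily over time and across machines, provided that they do not depend on the samples. We associate an explicit quantity $\mathcal E_T$ with each such schedule, and give an algorithm that reaches expected squared gradient norm $O(\mathcal E_T)$ without knowing the future schedule and without bounded gradients. In high dimension, and on every schedule, no synchronous zero-respecting algorithm improves on this by more than an absolute constant. Local updates help only when a single worker running alone is already better. If the nonzero rates are bounded away from zero, these conclusions extend to all randomized algorithms, even with unlimited message sizes.

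**INDEX TERMS** Compressed and skipped communication, distributed stochastic gradient descent, minimax rate, time-varying networks.

## I. INTRODUCTION

In distributed stochastic gradient descent (DSGD), $M$ workers compute gradients and exchange them through a parameter server. The links often limit the speed of training, and their quality changes while training runs.

The algorithm CompSkipDSGD of Phuong, Phong, and Fukushima [1] models this situation. At step $t$, each coordinate of the message of worker $i$ is kept with probability $\beta_{t,i}$, and each coordinate of the server's broadcast with probability $\tilde\beta_t$. Any machine may also skip its message. Theorem 1 of [1] states that $\min_t\mathbf E\|\nabla f(x_t)\|^2=O(1/\sqrt T)$ when the gradients are bounded.

That statement places no condition on the skips, although one is needed: if the server always skips, the model never moves. Moreover, the constant $U$ in Lemma 2 of [1] is at least $4/(1-\gamma^2)^2$. This is of order $T^2$ for the choice $\gamma=1-1/(T+1)$ made there, so the term $U/T$ of the final bound does not vanish. We use the model of [1] but none of its proofs.

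Sharp results are known for more regular networks. For a fixed compression level, error feedback [2], [3] has been refined in [4], [5], and the rate of [6] is optimal up to logarithms. The works [4]–[6] allow heterogeneous data, which neither [1] nor this paper treats.

For identically distributed data and periodic uncompressed communication, the better of minibatch SGD and single-machine SGD is optimal up to a logarithm [7], [8]. With free communication, the optimal complexity is known for fixed [9] and arbitrarily varying [10] computation speeds.

The closest results are those of Tyurin and coauthors on compressed messages. Shadowheart SGD [11] is optimal for fixed, known speeds when broadcasts are free and the server chooses the query points. Its version for unknown speeds has a weaker guarantee. The lower bound of [12] covers both directions and local updates, for constant and equal link speeds and zero-respecting algorithms. It loses powers of $\log M$, and their removal is raised there as a question. The extension to graphs with fixed bandwidths [13] loses a factor $\log^{14}M$. To our knowledge, no earlier result gives the optimal error when the rates in both directions vary freely, as they do in [1].

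### A. OUR CONTRIBUTION

From the schedule alone we compute a number $K_T(B)$. It counts how many times, in $T$ steps, the network can deliver a batch of order $B$ to the server and return the result. Let $L$ be the smoothness constant, $\Delta$ a bound on the initial gap, and $\sigma^2$ a bound on the variance. Define

$$
\mathcal E_T=\inf_{B\in\{1,2,\dots\}}\left\{\frac{\sigma^2}{B}+\frac{L\Delta}{1+K_T(B)}\right\},
\qquad
\mathcal S_T=\frac{L\Delta}{T}+\sigma\sqrt{\frac{L\Delta}{T}}. \tag{1}
$$

The second quantity is the rate of SGD on one machine. For identically distributed workers and any schedule independent of the samples, we prove the following.

- A new algorithm, BufSkipDSGD, has error $O(\mathcal E_T)$ for every $T$ (Theorem 1). It needs $L,\Delta,\sigma$, but neither $T$ nor the future schedule. Its messages can consist of randomly dropped signs, as in [1], together with two scalars.
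- In high dimension, every zero-respecting algorithm has worst-case error $\Omega(\mathcal E_T)$ if it is synchronous, and $\Omega(\min\{\mathcal E_T,\mathcal S_T\})$ otherwise (Theorem 2). The second bound is tight whenever some worker computes at every step, as in [1]. No logarithm is lost.
- If all nonzero rates are at least $\beta_0$, the same optimality holds among all randomized algorithms with unlimited messages and the same skips, up to a factor $O(\beta_0^{-2})$ (Corollary 1).

**TABLE 1.** Settings in which optimality is known for identically distributed workers.

| Paper | Uplink | Downlink | Gap between bounds |
|---|---|---|---|
| [1] | arbitrary | arbitrary | no lower bound |
| [7], [8] | periodic, uncompressed | periodic, uncompressed | logarithmic |
| [9], [10] | free | free | constant |
| [11] | fixed, known speeds | free | constant |
| [12], [13] | fixed speeds | fixed speeds | powers of $\log M$ |
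| This paper | arbitrary, revealed online | arbitrary, revealed online | constant |

Technically, the algorithm waits for a batch threshold as in [9], and averages weighted unbiased messages as in [11]. Its new ingredient is a buffer of bounded capacity that drains by the factor $1-\beta_{t,i}$ at each step. The content of this buffer obeys the same recursion that bounds the probability of an undelivered coordinate in our hard instance. This is why the two bounds agree on every schedule.

The hard instance builds on the chain and random embedding of Carmon et al. [14] and the Bernoulli oracle of Arjevani et al. [15]. Gating a link by several coordinates and penalizing negative coordinates appear in [12]. We gate each link by an average over a block, so the smoothness constant does not grow with the block size.

## II. BufSkipDSGD AND ITS ANALYSIS

A *schedule* consists of numbers $b_{t,i}\in\{0,1\}$ and $\beta_{t,i},\tilde\beta_t\in[0,1]$, for steps $t\ge1$ and workers $1\le i\le M$. Step $t$ has three parts.

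1. Each worker with $b_{t,i}=1$ queries one stochastic gradient $g(x,\xi_{t,i})$.
2. Each worker sends a message to the server at rate $\beta_{t,i}$.
3. The server sends one common message to all workers at rate $\tilde\beta_t$.

A skip is a rate equal to zero. The setting of [1] has $b_{t,i}=1$ throughout.

**Algorithm 1** Distributed SGD With Buffered and Skipped Communication (BufSkipDSGD)

1. **Parameters:** $L,\Delta,\sigma,\kappa$; $\Lambda=8(1+\kappa)(1+4\kappa)$; $\eta=1/(\Lambda L)$. **Initialize:** $\hat x=x_0$.
2. **for** stage $j=0,1,2,\dots$ **do**
3. &emsp;$x=x_0$; $B=B_j:=\max\{1,\lceil 2^j\sigma^2/(L\Delta)\rceil\}$
4. &emsp;**repeat** the following phase $2^j$ times:
5. &emsp;&emsp;• **Worker $i$** sets $p_i=0$, $n_i=0$, and at each step $t$ of the phase:
6. &emsp;&emsp;&emsp;$\theta=\min\{b_{t,i},B-n_i\}$; $p_i\leftarrow p_i+\theta\, g(x,\xi_{t,i})$; $n_i\leftarrow n_i+\theta$
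7. &emsp;&emsp;&emsp;if $\beta_{t,i}>0$, sends the vector $\mathcal C_{\beta_{t,i}}(p_i)$ and the weight $\beta_{t,i}n_i$
8. &emsp;&emsp;&emsp;$p_i\leftarrow(1-\beta_{t,i})p_i$; $n_i\leftarrow(1-\beta_{t,i})n_i$
9. &emsp;&emsp;• **The server** collects messages up to the first step at which their total weight $I$ is at least $B/8$, and sets $h=(\text{sum of their vectors})/I$.
10. &emsp;&emsp;&emsp;Starting in that step, it broadcasts $\mathcal C_{\tilde\beta_t}(h)$ and $\tilde\beta_t$ whenever $\tilde\beta_t>0$. The phase ends once the sum $S$ of these rates is at least $1/4$.
11. &emsp;&emsp;• **All machines** set $\hat h=(\text{sum of the broadcast vectors})/S$ and $x\leftarrow x-\eta\hat h$.
12. &emsp;Draw $\hat x$ uniformly from the $2^j$ points at which the phases of this stage began.
13. **end for**

Line 6 admits a new gradient to the buffer $p_i$, whose total weight $n_i$ never exceeds $B$. During a skip, line 8 leaves the buffer intact. The restarts in line 3 are the usual doubling trick, and they remove the need to know $T$ or the schedule.

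The analysis uses the following assumptions.

*Assumption 1:* The gradient of $f:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$, where $L,\Delta>0$.

*Assumption 2:* The samples $\xi_{t,i}$ are independent. For all $x$, we have $\mathbf E\,g(x,\xi_{t,i})=\nabla f(x)$ and $\mathbf E\|g(x,\xi_{t,i})-\nabla f(x)\|^2\le\sigma^2$.

*Assumption 3:* Each message of rate $\beta$ is formed with fresh independent randomness, and
$$\mathbf E\,\mathcal C_\beta(v)=\beta v,\qquad \mathbf E\|\mathcal C_\beta(v)\|^2\le\kappa\beta\|v\|^2 .$$

*Assumption 4:* The schedule is deterministic. For the upper bound, a random schedule independent of the samples and of the algorithm's randomness is covered by conditioning on it.

Two compressors satisfy Assumption 3 with an absolute constant $\kappa$. Their masks and rotations come from a shared seed.

- *Rotated signs*, after [16]. Let $\mathsf{sign}_\beta$ keep each sign independently with probability $\beta$, as in [1]. Let $O$ be a uniformly random orthogonal matrix, and let $\mu_d=\mathbf E|u_1|$ for a uniform unit vector $u$. Put
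$$\mathcal C_\beta(v)=\frac{\|v\|}{d\mu_d}\,O^\top\mathsf{sign}_\beta(Ov).$$
By symmetry its mean is a multiple of $v$, and $\mathbf E\|Ov\|_1=d\mu_d\|v\|$ shows that the mean is $\beta v$. Its second moment is $\beta\|v\|^2/(d\mu_d^2)$. Writing a standard Gaussian vector as its norm times $u$ gives $\sqrt{2/\pi}\le\sqrt d\,\mu_d$, so $\kappa=\pi/2$ works.
- *Dithering*, after [17]. Round each coordinate without bias to an adjacent multiple of $\|v\|/\sqrt d$, and keep it with probability $\beta$. Then $\kappa=5/4$ works, and zero coordinates stay zero. A signed unary code uses at most $3\beta d$ bits on average, in addition to the norm.

We now define $K_T(B)$. For a phase that starts after step $a$, put $n_{a,i}=0$ and, for $t>a$,

$$
n_{t,i}=\min\{B,\ (1-\beta_{t-1,i})n_{t-1,i}+b_{t,i}\},\qquad
I_B(a,t)=\sum_{i=1}^M\sum_{s=a+1}^t\beta_{s,i}n_{s,i}. \tag{2}
$$

Here $\beta_{0,i}=0$, and $n_{t,i}$ is the value of $n_i$ after line 6. The collection and the phase end, respectively, at the steps

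$$
e_B(a)=\min\{t>a: I_B(a,t)\ge B/8\},\qquad
\Phi_B(a)=\min\Big\{t\ge e_B(a):\sum_{s=e_B(a)}^t\tilde\beta_s\ge\tfrac14\Big\},
$$

with $\min\emptyset=\infty$ and $\Phi_B(\infty)=\infty$. Writing $\Phi_B^k$ for the $k$-fold iterate, we set

$$K_T(B)=\max\{k\ge0:\Phi_B^k(0)\le T\}.$$

**Theorem 1:** Under Assumptions 1–4, for every $T\ge1$, the point $\hat x$ held by Algorithm 1 after step $T$ satisfies
$$\mathbf E\|\nabla f(\hat x)\|^2\le(8\Lambda+4)\,\mathcal E_T .$$

Since $\hat x$ is a uniformly chosen iterate, this also bounds the minimum over iterates used in [1].

*Proof:* Consider a phase that begins at $x$. By smoothness, Lemma 2 (see the appendix), and $\eta=1/(\Lambda L)$,

$$
\begin{aligned}
\mathbf E[f(x-\eta\hat h)\mid x]
&\le f(x)-\eta\|\nabla f(x)\|^2+\frac{L\eta^2\Lambda}{2}\Big(\|\nabla f(x)\|^2+\frac{\sigma^2}{B}\Big)\\
&=f(x)-\frac\eta2\|\nabla f(x)\|^2+\frac{\eta\sigma^2}{2B}.
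\end{aligned}
$$

Summing over the phases of stage $j$ shows that its output satisfies

$$
\mathbf E\|\nabla f(\hat x)\|^2\le\frac{2\Lambda L\Delta}{2^j}+\frac{\sigma^2}{B_j}\le(2\Lambda+1)\frac{L\Delta}{2^j}. \tag{3}
$$

Because $\|\nabla f(x_0)\|^2\le2L\Delta$, the last bound also holds for the initial output, which we call stage $j=-1$.

Fix an integer $B\ge1$. Let $j$ be the largest nonnegative integer with $B_j\le B$ and $2^{j+1}-1\le K_T(B)$, and let $j=-1$ if there is none. Stages $0,\dots,j$ comprise $2^{j+1}-1$ phases, each with capacity at most $B$. By Lemma 1 and induction, the $k$-th of these phases ends by step $\Phi_B^k(0)\le T$. Hence the last completed stage has index at least $j$, and the last bound of (3) holds with this $j$.

The index $j+1$ violates one of the two conditions. If $B_{j+1}>B$, then $L\Delta2^{-j}<2\sigma^2/B$. If $2^{j+2}-1>K_T(B)$, then $L\Delta2^{-j}<4L\Delta/(1+K_T(B))$. Substituting into (3) and taking the infimum over $B$ finishes the proof. ∎

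For the lower bound we take $x_0=0$. The algorithm may know the whole schedule, and any one designated machine may produce the output. We consider two models.

- **Model Z (zero-respecting).** Each coordinate of a message survives independently with probability equal to the rate. A machine *knows* a coordinate once that coordinate has been nonzero in one of its gradients or in a message that it received. Its queries, message vectors, and output must be supported on known coordinates. The values on these coordinates are unrestricted, and any side information is allowed.
- **Model U (unrestricted).** All rates are $0$ or $1$. Rate $1$ carries an arbitrary message, and rate $0$ carries nothing. Each action of a machine is a measurable function of a shared random seed and of the gradients and messages that it has received.

An algorithm is *synchronous* if its queries come from the broadcasts alone. In Model Z, this means that they are supported on coordinates that were nonzero in earlier received broadcasts. In Model U, it means that they are functions of the seed and the earlier broadcasts. CompSkipDSGD and Algorithm 1 with dithering are both synchronous algorithms in Model Z. As in [15], the lower bound ranges over all oracles satisfying Assumption 2.

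**Theorem 2:** There is an absolute constant $c>0$ with the following property. Fix $M,T\ge1$, $L,\Delta>0$, $\sigma\ge0$, a schedule, and a dimension $d\ge d_0(M,T)$. Take any algorithm in Model Z, or in Model U if all rates are $0$ or $1$. Let $\mathcal R=\mathcal E_T$ if the algorithm is synchronous, and $\mathcal R=\min\{\mathcal E_T,\mathcal S_T\}$ otherwise. Then there are a function and an oracle satisfying Assumptions 1 and 2 such that, with probability at least $1/2$, all queries in steps $1,\dots,T$ and the output satisfy
$$\|\nabla f(x)\|^2\ge c\,\mathcal R .$$

*Proof:* **Parameters.** Put $N_B=K_T(B)+2$ in the synchronous case, and $N_B=K_T(B)+\lfloor8T/B\rfloor+2$ otherwise. We first check that

$$\mathcal R\le15\,(\sigma^2/B+L\Delta/N_B)\quad\text{for every }B. \tag{4}$$

In the synchronous case this follows from $N_B\le2(1+K_T(B))$. Otherwise $N_B\le10\max\{1+K_T(B),T/B\}$. If the first entry is the maximum, use the definition of $\mathcal E_T$. If the second is, use $\mathcal S_T\le\sigma^2/(2B)+3L\Delta B/(2T)$.

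Let $B$ be the smallest positive integer with $\sigma^2/B\le L\Delta/N_B$. It exists because $N_B\le9T+2$. Put $N=N_B$. Let $\varepsilon^2=L\Delta/N$ if $B=1$, and $\varepsilon^2=\sigma^2/B$ otherwise. Applying (4) at $1$ in the first case and at $B-1$ in the second, we obtain

$$\mathcal R\le60\varepsilon^2,\qquad\varepsilon^2N\le L\Delta,\qquad\varepsilon^2(B-1)\le\sigma^2. \tag{5}$$

Take $f_U$ and $g_U$ from Lemma 3, with these $N,B$ and with $m=\lceil8\ln(4MT)\rceil$. For $r=\varepsilon\sqrt{C_1}/L$, define

$$f(x)=\frac{Lr^2}{C_1}f_U(x/r),\qquad g(x,z)=\frac{\varepsilon}{\sqrt{C_1}}\,g_U(x/r,z).$$

By (5) and Lemma 3(a),(b), this pair satisfies Assumptions 1 and 2. Rescaling preserves the classes of algorithms, so we may work with $f_U$ and $g_U$.

It remains to find $U$ such that, with probability at least $1/2$, all indices of level $N$ are quiet (in the sense of Lemma 3) at every query and at the output. Lemma 3(c) then gives $\|\nabla f\|^2\ge c_1^2\mathcal R/(60C_1)$ at these points. We use the index sets and the event $\mathcal G$ of Lemma 4.

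**Model Z.** Let the columns of $U$ be the first $Nm$ coordinate vectors, and identify indices with coordinates. We claim that, on $\mathcal G$, each machine knows only coordinates in its own set, and all received broadcasts are supported on $A_{\rm pub}$.

Messages preserve this property by the definition of the sets. If it holds before a query, then the query is supported on its query set $A$, so all indices outside $A$ are quiet. By Lemma 3(d), the answer is supported on $A^+$, which is contained in the worker's updated set. The claim follows by induction. Level $N$ enters no set, so it is quiet at all queries and at the output.

**Model U.** Draw $U$ uniformly among matrices with orthonormal columns. Define an *ideal run* in which a query $x$ with query set $A$ receives the answer $g_{U[A^+]}(x,z)$.

Condition on the seed and on all the coins $z$. This fixes all the sets. By induction, everything that a machine has seen in the ideal run is a function of the columns indexed by its set. Likewise, the broadcasts are functions of the columns indexed by $A_{\rm pub}$.

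Let $x$ be a query of the ideal run and $A$ its query set, or let $x$ be the output and $A$ the set of the machine producing it. Fix $\alpha\notin A$. Given the columns in $A$, the point $x$ is fixed, and $u_\alpha$ is uniform on the unit sphere of a subspace of dimension at least $d-Nm$. Since $\|\rho(x)\|\le R$, Markov's inequality gives

$$\Pr[\alpha\text{ is not quiet at }x]\le\frac{4mR^2}{d-Nm}.$$

There are at most $(MT+1)Nm$ such pairs $(x,\alpha)$. Also $N\le9T+2$ and $R=O(\sqrt N)$. So, for $d$ larger than some $d_0(M,T)$, all these indices are quiet with probability at least $3/4$.

On the intersection of this event with $\mathcal G$, Lemma 3(d) shows, query by query, that the real and ideal runs coincide. Level $N$ is then quiet at all the required points. The intersection has probability at least $1/2$ for random $U$, and therefore for some fixed $U$. ∎

The *minimax error* of a class of algorithms is the smallest worst-case value of $\mathbf E\|\nabla f(\hat x)\|^2$ under Assumptions 1 and 2.

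**Corollary 1:** Fix any schedule and $d\ge d_0(M,T)$.

(i) The minimax error of synchronous algorithms in Model Z is $\Theta(\mathcal E_T)$.

(ii) If some worker computes at every step, the minimax error in Model Z is $\Theta(\min\{\mathcal E_T,\mathcal S_T\})$.

(iii) Suppose that all nonzero rates are at least $\beta_0$, and round them up to $1$. Then (i) and (ii) hold in Model U for the rounded schedule. Rotated signs sent at the original rates attain these errors up to a factor $O(\beta_0^{-2})$.

*Proof:* Theorem 2 gives all the lower bounds, and Theorem 1 with dithering gives the upper bound $O(\mathcal E_T)$. On one machine, $T$ steps of SGD with step size $\eta\le1/L$ give average error at most $2\Delta/(\eta T)+L\eta\sigma^2$ [18]. This is $O(\mathcal S_T)$ for the best $\eta$, and choosing the better of the two methods proves (ii).

For the last claim of (iii), run Algorithm 1 on the rounded schedule with the compressors $\mathcal C_\beta/\beta$. They satisfy Assumption 3 at rate $1$ with $\kappa=\pi/(2\beta_0)$, so $\Lambda=O(\beta_0^{-2})$. ∎

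## III. CONCRETE SCHEDULES

This section evaluates $\mathcal E_T$ analytically; we report no experiments. Throughout, $b_{t,i}=1$, and $\asymp$ denotes equality up to absolute constants.

### A. THE EFFECT OF THE COMPRESSION RATES

Let $\beta_{t,i}=\beta>0$ and $\tilde\beta_t=\tilde\beta>0$. After $t$ steps of a phase, (2) gives

$$n_{t,i}=\min\Big\{B,\frac{1-(1-\beta)^t}{\beta}\Big\}\asymp\min\{B,t,1/\beta\}.$$

Hence $I_B(0,t)\asymp M\beta t\min\{B,t,1/\beta\}$, and the length of a phase is of order

$$\frac BM+\sqrt{\frac{B}{M\beta}}+\frac1{M\beta}+\frac1{\tilde\beta}.$$

Optimizing over $B$ in (1) yields

$$
\mathcal E_T\asymp\min\left\{L\Delta,\ \ \sigma\sqrt{\frac{L\Delta}{MT}}+\Big(\frac{\sigma^2L^2\Delta^2}{M\beta T^2}\Big)^{1/3}+\frac{L\Delta}{T}\Big(\frac1{M\beta}+\frac1{\tilde\beta}\Big)\right\}. \tag{6}
$$

This has the form of the complexity found in [12], up to powers of $\log M$, in a closely related sparsification model. The costs of the two directions add, whereas they multiply in the constant $U$ of [1].

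### B. THE EFFECT OF SERVER SKIP

Let $\beta_{t,i}=1$ and $\tilde\beta_t\in\{0,1\}$. Then $K_T(B)$ is the largest number of broadcast steps up to $T$ that can be selected with consecutive gaps, including the gap from $0$, of at least $\lceil B/(8M)\rceil$.

Suppose that the server broadcasts $Q$ times, where $Q$ divides $T$. If the broadcasts occur at the multiples of $T/Q$, then
$$\mathcal E_T\asymp\min\Big\{L\Delta,\ \sigma\sqrt{\frac{L\Delta}{MT}}+\frac{L\Delta}{Q}\Big\}.$$
If they occupy the first $Q$ steps, the same formula holds with $MQ$ in place of $MT$.

Fix $L,\Delta,\sigma>0$, and take $T\ge M^3$ and $Q\asymp\sqrt{MT}$. By Corollary 1, the minimax error over all randomized algorithms is of order $(MT)^{-1/2}$ on the first schedule and $T^{-1/2}$ on the second. The number of skips therefore does not determine the speedup.

### C. THE EFFECT OF WORKER SKIP

Let $\tilde\beta_t=1$ and $\beta_{t,i}\in\{0,1\}$, and suppose that each worker transmits at least once in every $H$ consecutive steps. Within $\ell+H$ steps, each worker delivers weight at least $\min\{\ell,B\}$. A phase thus lasts at most $\lceil B/(8M)\rceil+H$ steps, and
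$$\mathcal E_T=O\Big(\sigma\sqrt{\frac{L\Delta}{MT}}+\frac{L\Delta H}{T}\Big).$$

In the experiments of [1], the workers and the server transmit according to coin tosses, say independently with probabilities $q$ and $\tilde q$. Such a toss can be regarded as part of the compressor. Assumption 3 then holds at the constant rates $q\beta$ and $\tilde q\tilde\beta$, for which all weights are known in advance. Theorem 1 gives the upper bound (6) with these rates.

## IV. CONCLUSION

For smooth nonconvex objectives and identically distributed workers, $\mathcal E_T$ describes the effect of any sample-independent schedule of compression and skips. An online algorithm attains it, and in high dimension it is optimal among synchronous zero-respecting algorithms.

When the rates tend to zero, our matching lower bound does not cover arbitrary encodings into bits. We also leave open heterogeneous data, skips that react to the samples, and the exact value of local updates when every worker pauses its computation.

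## APPENDIX: HELPING LEMMAS

**Lemma 1:** $\Phi_B(a)$ is nondecreasing in $a$ and in $B$.

*Proof:* The ratio $y_t=n_{t,i}/B$ satisfies $y_t=\min\{1,(1-\beta_{t-1,i})y_{t-1}+b_{t,i}/B\}$. The right side is nondecreasing in $y_{t-1}$ and in $1/B$. Starting earlier or decreasing $B$ can therefore only increase $I_B(a,t)/B$. This can only decrease $e_B(a)$, and hence $\Phi_B(a)$. ∎

**Lemma 2:** Conditionally on the past, a phase that begins at $x$ satisfies
$$\mathbf E\,\hat h=\nabla f(x),\qquad\mathbf E\|\hat h\|^2\le\Lambda\big(\|\nabla f(x)\|^2+\sigma^2/B\big).$$

*Proof:* Let the phase start after step $a$, and put $e=e_B(a)$. Write $\theta_{t,i}$ and $p_{t,i}$ for the values in line 6. By Assumption 4, all weights and phase boundaries are deterministic. We have

$$p_{t,i}=\sum_{s=a+1}^t w_{t,s,i}\,g(x,\xi_{s,i}),\qquad w_{t,s,i}=\theta_{s,i}\prod_{l=s}^{t-1}(1-\beta_{l,i})\in[0,1],$$

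and $\sum_sw_{t,s,i}=n_{t,i}\le B$. Independence of the samples gives

$$\mathbf E\|p_{t,i}\|^2\le n_{t,i}^2\|\nabla f(x)\|^2+n_{t,i}\sigma^2\le n_{t,i}\big(B\|\nabla f(x)\|^2+\sigma^2\big). \tag{7}$$

Given the samples, the mean of $h$ is

$$\bar h=\frac1I\sum_i\sum_{t=a+1}^e\beta_{t,i}p_{t,i}=\frac1I\sum_i\sum_{s=a+1}^eW_{s,i}\,g(x,\xi_{s,i}),$$

where, by telescoping, $W_{s,i}=\theta_{s,i}\big(1-\prod_{l=s}^e(1-\beta_{l,i})\big)\in[0,1]$. These weights sum to $I$. Thus $\mathbf E\bar h=\nabla f(x)$ and $\mathbf E\|\bar h\|^2\le\|\nabla f(x)\|^2+\sigma^2/I$.

The buffers do not depend on the compression randomness, so the messages are independent given the samples. By Assumption 3 and (7),

$$\mathbf E\|h-\bar h\|^2\le\frac{\kappa}{I^2}\sum_{i,t}\beta_{t,i}\mathbf E\|p_{t,i}\|^2\le\frac\kappa I\big(B\|\nabla f(x)\|^2+\sigma^2\big).$$

Since $I\ge B/8$, we obtain $\mathbf E\|h\|^2\le8(1+\kappa)(\|\nabla f(x)\|^2+\sigma^2/B)$.

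Finally, given $h$, the vector $\hat h$ has mean $h$ and variance at most $\kappa\|h\|^2/S\le4\kappa\|h\|^2$. ∎

In the next two lemmas, an *index* is a pair $\alpha=(k,j)$ with $1\le k\le N$ and $1\le j\le m$, and $k$ is its *level*. For a $d\times Nm$ matrix $U$ with columns $u_\alpha$, the matrix $U[A]$ is obtained by zeroing the columns outside $A$. Put

$$\rho(x)=\frac{x}{\sqrt{1+\|x\|^2/R^2}},$$

and call $\alpha$ *quiet at $x$* if $|\langle u_\alpha,\rho(x)\rangle|\le1/(2\sqrt m)$.

**Lemma 3:** There are absolute constants $C_1,c_1>0$ with the following property. Let $N,m,B$ be positive integers, and let $z\in\{0,1\}^m$ have independent Bernoulli$(1/B)$ entries. There are a radius $R=O(\sqrt N)$, functions $f_U$, and oracles $g_U(x,z)$, defined for all $U$, such that the following hold whenever $U$ has orthonormal columns.

(a) $\nabla f_U$ is $C_1$-Lipschitz, and $f_U(0)-\inf f_U\le N$.

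(b) $g_U(x,z)$ has mean $\nabla f_U(x)$ and variance at most $C_1(B-1)$.

(c) If all indices of level $N$ are quiet at $x$, then $\|\nabla f_U(x)\|\ge c_1$.

(d) Let $A$ consist of all levels below $k$ and at most $3m/4$ indices of level $k$. Suppose that all indices outside $A$ are quiet at $x$, and put $A^+=A\cup\{(k,j):z_j=1\}$. Then $g_U(x,z)=g_{U[A^+]}(x,z)$, and this vector lies in the span of $x$ and $\{u_\alpha:\alpha\in A^+\}$.

*Proof:* **Construction.** Fix smooth nondecreasing functions $\varphi,\psi,\Gamma:\mathbb R\to[0,1]$ and a smooth nonincreasing function $P:\mathbb R\to[0,\infty)$. Choose them with bounded first and second derivatives, and so that, for some $c_0\in(0,1]$:

- $\varphi'\ge c_0$ on $[-1,1]$;
- $\psi=0$ on $(-\infty,1/2]$, and $\psi=1$ on $[1,\infty)$;
- $\Gamma=0$ on $(-\infty,3/4]$, and $\Gamma=1$ on $[7/8,\infty)$;
- $P=0$ on $[-1/2,\infty)$, and $P'\le-c_0$ on $(-\infty,-1]$.

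For a scalar function $\chi$ and $y\in\mathbb R^m$, write $\bar\chi(y)=\frac1m\sum_j\chi(\sqrt m\,y_j)$. For every $m$,

$$\|\nabla\bar\chi\|\le\sup|\chi'|,\qquad\|\nabla^2\bar\chi\|\le\sup|\chi''|. \tag{8}$$

For $v=(v_1,\dots,v_N)\in(\mathbb R^m)^N$, put $G_0=1$, $G_k(v)=\Gamma(\bar\psi(v_k))$, and

$$F(v)=\sum_{k=1}^N\big[\bar P(v_k)-G_{k-1}(v)\,\bar\varphi(v_k)\big].$$

Each summand involves at most two consecutive blocks. By (8), $\|\nabla^2F\|\le C_0$ and $\|\nabla F\|\le C_0\sqrt N$ for an absolute constant $C_0\ge1$. Also $F(0)\le0$ and $F\ge-N$.

Let $\nu(v)$ be the largest $k\le N$ with $G_{k-1}(v)>0$, and define

$$Y_k(v,z)=\frac1m\sum_{j=1}^m(Bz_j-1)\varphi(\sqrt m\,v_{k,j}),\qquad
\gamma(v,z)=\nabla F(v)-\nabla_v\big[G_{k-1}Y_k\big]\Big|_{k=\nu(v)}.$$

With $\lambda=c_0/24$ and $R=2C_0\sqrt N/\lambda$, set

$$f_U(x)=F(U^\top\rho(x))+\frac\lambda2\|x\|^2,\qquad
g_U(x,z)=D\rho(x)\,U\gamma(U^\top\rho(x),z)+\lambda x.$$

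Below we write $v=U^\top\rho(x)$ and $\zeta=(1+\|x\|^2/R^2)^{-1/2}$. Then

$$\rho=\zeta x,\qquad D\rho=\zeta\,(\mathrm{Id}-\rho\rho^\top/R^2),\qquad\|\rho\|\le R,\qquad\|D\rho\|\le1. \tag{9}$$

**(a)** Differentiating (9) gives $\|D^2\rho\|\le3/R$. Hence $\|\nabla^2f_U\|\le C_0+3C_0\sqrt N/R+\lambda$, which is an absolute constant. Moreover, $f_U(0)\le0$ and $f_U\ge-N$.

**(b)** The variables $Bz_j-1$ are independent, with mean $0$ and variance $B-1$, and $\nu(v)$ does not depend on $z$. So $\gamma$ is unbiased for $\nabla F$. We have $\mathbf EY_k^2\le(B-1)/m$ and $\mathbf E\|\nabla Y_k\|^2\le(B-1)\sup|\varphi'|^2$. Since $G_{k-1}$ and its gradient are bounded, the variance of $\gamma$ is $O(B-1)$. Multiplication by $D\rho\,U$ does not increase it.

**(c)** If $\|x\|>R$, then $\|\nabla f_U(x)\|\ge\lambda R-C_0\sqrt N\ge1$. Assume now that $\|x\|\le R$, so that $\zeta\ge1/\sqrt2$.

Since $G_N(v)=0$, there is a first $k\ge1$ with $G_k(v)<1$. Then $G_{k-1}(v)=1$ and $\bar\psi(v_k)<7/8$. Therefore $J=\{j:\sqrt m\,v_{k,j}<1\}$ has more than $m/8$ elements.

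Every term of $\partial F/\partial v_{k,j}$ is nonpositive. For $j\in J$, either the term containing $\varphi'$ or the term containing $P'$ is at most $-c_0/\sqrt m$. Let $w$ be the unit vector with entries $|J|^{-1/2}$ on $\{k\}\times J$. Then

$$\langle w,\nabla F(v)\rangle\le-c_0\sqrt{|J|/m}\le-c_0/3,\qquad\langle w,v\rangle\le1.$$

By (9),

$$\langle Uw,\nabla f_U(x)\rangle=\zeta\langle w,\nabla F(v)\rangle+\langle w,v\rangle\Big(\frac\lambda\zeta-\frac{\zeta\langle v,\nabla F(v)\rangle}{R^2}\Big).$$

Since $|\langle v,\nabla F(v)\rangle|/R^2\le\lambda/2$, the expression in parentheses lies in $[0,2\lambda]$. The right side is thus at most $-c_0/(3\sqrt2)+c_0/12\le-c_0/8$. We take $c_1=c_0/8$.

**(d)** Let $v'=U[A^+]^\top\rho(x)$, which is $v$ with the entries outside $A^+$ set to zero. At both $v$ and $v'$, the average $\bar\psi$ is at most $3/4$ on every level $l\ge k$, so $G_l=0$ there. The two vectors agree on all levels below $k$. Hence $\nu(v)=\nu(v')=:\nu\le k$.

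For $l>\nu$, the nonnegative function $G_{l-1}$ vanishes at both points, and so does its gradient. At both points, $\gamma$ is therefore the gradient of

$$\sum_{l=1}^N\bar P(v_l)-\sum_{l<\nu}G_{l-1}\bar\varphi(v_l)-G_{\nu-1}\frac Bm\sum_{j:\,z_j=1}\varphi(\sqrt m\,v_{\nu,j}).$$

The last two terms involve only entries in $A^+$. The first term is separable, and its derivative vanishes at quiet entries. Thus $\gamma(v,z)=\gamma(v',z)$, and this vector is supported on $A^+$. Both claims now follow from (9). ∎

For the last lemma, let $B$, $N$, and $m$ be as in the proof of Theorem 2. Put $t_0=0$ and

$$t_k=\begin{cases}\Phi_B(t_{k-1})&\text{in the synchronous case},\\ \min\{\Phi_B(t_{k-1}),\ t_{k-1}+\lceil B/8\rceil\}&\text{otherwise.}\end{cases}$$

*Window $k$* consists of the steps in $(t_{k-1},t_k]$. Let $z_{t,i}$ be the coins of the query of worker $i$ at step $t$.

We define sets of indices $A_1,\dots,A_M$ for the workers, $A_{\rm srv}$ for the server, and $A_{\rm pub}$ for the broadcasts. They start empty. At step $t$ of window $k$, they are updated in this order:

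1. All levels below $k$ are added to every set.
2. If $b_{t,i}=1$, the indices $(k,j)$ with $z_{t,i,j}=1$ are added to $A_i$.
3. The indices of $A_i$ that survive the mask of worker $i$ are added to $A_{\rm srv}$.
4. The indices of $A_{\rm srv}$ that survive the broadcast mask are added to $A_{\rm pub}$ and to every $A_i$.

In Model U, a mask passes all indices or none. The *query set* of worker $i$ at step $t$ is $A_{\rm pub}$ in the synchronous case and $A_i$ otherwise, taken just after rule 1. All these sets depend only on the schedule, the coins, and the masks. During window $k$, they contain no index of level above $k$.

**Lemma 4:** No index of level $N$ enters any set by the end of step $T$. Let $\mathcal G$ be the event that, up to step $T$, every query set in each window $k$ has at most $3m/4$ indices of level $k$. Then $\Pr[\mathcal G]\ge3/4$.

*Proof:* Consider the windows with $t_k=\Phi_B(t_{k-1})$. By Lemma 1 and induction, the $l$-th of them ends no earlier than $\Phi_B^l(0)$. So at most $K_T(B)$ of them end by step $T$. The other windows occur only in the non-synchronous case and have length $\lceil B/8\rceil$, so at most $\lfloor8T/B\rfloor$ of them end by step $T$. Hence $t_{N-1}>T$, which proves the first claim.

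Fix a window $k$ and an index $\alpha=(k,j)$, and put $a=t_{k-1}$ and $e=e_B(a)$. For a step $s$ of the window, let $\pi_{s,i}$ be the probability of the following event: worker $i$ has drawn $\alpha$ by rule 2 at or before step $s$, and its mask has dropped $\alpha$ at every step from the first such draw through step $s-1$. With $\pi_{a,i}=0$, independence of the masks gives

$$\pi_{s,i}\le\min\{1,\ (1-\beta_{s-1,i})\pi_{s-1,i}+b_{s,i}/B\}.$$

Comparing with (2), we get $\pi_{s,i}\le n_{s,i}/B$. The first arrival of $\alpha$ at the server must come from a worker that drew it by rule 2 and had not yet delivered it. Consequently,

$$\Pr[\alpha\in A_{\rm srv}\text{ after step }s]\le\sum_i\sum_{l=a+1}^s\beta_{l,i}\pi_{l,i}\le\frac{I_B(a,s)}B. \tag{10}$$

Now fix a worker $i$ and a step $t\le T$ of the window. If $\alpha$ lies in the query set, then one of three events has occurred.

- The server held $\alpha$ by step $\min\{e,t\}-1$. By (10) and the definition of $e$, this has probability at most $1/8$.
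- The broadcast mask passed $\alpha$ at a step in $[e,t-1]$. Since $t-1<\Phi_B(a)$, this has probability at most $\sum_{s=e}^{t-1}\tilde\beta_s<1/4$.
- In the non-synchronous case, worker $i$ drew $\alpha$ itself before step $t$. It has made at most $\lceil B/8\rceil-1$ earlier queries in the window, so this has probability at most $1/8$.

Each index of level $k$ therefore lies in the query set with probability at most $1/2$. These events are independent over $j$, because they involve disjoint coins and mask entries. By Hoeffding's inequality, more than $3m/4$ of them occur with probability at most $\exp(-m/8)\le1/(4MT)$. A union bound over $i$ and $t$ completes the proof. ∎
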